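\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
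\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Third-Order Coding Rate of Genie-Aided Lattice Decoding at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lattice decoding of an $n$-dimensional code can be improved by retrying with different scaling factors. We determine the limit of this improvement on the AWGN channel with a maximal power constraint, a fixed word error rate (WER) $\epsilon$, and signal-to-noise ratio (SNR) above $4e$, or 10.4 dB. Among all lattices whose minimum distance is at least a fixed constant, the largest code size under a genie-aided search over all scaling factors satisfies $\ln M=n\sC+\sqrt{n\sV}\,\Phi^{-1}(\epsilon)+O(1)$, where $\sC$ and $\sV$ are the capacity and the dispersion. One-shot decoding with $\alpha_{MMSE}$ already attains this. Thus the search gains a bounded number of bits, and no choice of scaling recovers the term $\frac12\ln n$ of optimal codes. In the same SNR range, a list of the $\ell$ nearest lattice points gains $\min\{\ln\ell,\frac12\ln n\}+O(1)$, without a genie or a CRC. For random lattices, at every SNR, we find the asymptotic gain of the search exactly; it tends to one nat at high SNR. For this ensemble the effective sphere estimate of the WER is optimistic by $\gamma_E-\frac12\approx0.077$ nats, where $\gamma_E$ is Euler's constant.
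\end{abstract}

\section{Introduction}

A lattice code consists of points of a lattice that satisfy a power constraint. Its receiver may ignore the constraint and use a decoder for the infinite lattice. Erez and Zamir showed that this costs nothing in capacity on the additive white Gaussian noise (AWGN) channel if the output is first multiplied by the minimum mean square error factor $\alpha_{MMSE}$ \cite{EZ}; see also \cite{LB,DZB}. With a suitable scaling factor, even the random coding exponent is attained \cite{LMK,SEW}.

In finite dimension, a word that fails with $\alpha_{MMSE}$ may succeed with another factor. Xue and Kurkoski \cite{XK1,XK2} introduced a decoder that tries every factor while a genie recognizes the correct result. They bounded its word error rate (WER) using the covering sphere, estimated it using the effective sphere, and implemented the genie by a cyclic redundancy check (CRC). Their work raises two questions: how much can the search gain, and can it make lattice decoding as good as optimal decoding?

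The benchmark is known. At signal-to-noise ratio (SNR) $P$ and WER $\epsilon$, the largest code of any kind under a maximal power constraint has size $M^*$ with \cite{PPV,TT}
\begin{equation}\label{eq:opt}
\ln M^*=\sN+\tfrac12\ln n+O(1),\qquad \sN:=n\sC+\sqrt{n\sV}\,\Phi^{-1}(\epsilon),
\end{equation}
where $\sC=\frac12\ln(1+P)$ and $\sV=\frac{P(P+2)}{2(1+P)^2}$. Without a power constraint, lattices match the best infinite constellations, including the logarithmic term \cite{IZF}. With a power constraint, we know of no earlier converse that separates scaled lattice decoding from \eqref{eq:opt}.

Our main result, Theorem~\ref{th:main}, is such a converse. For $P>4e$, every lattice with minimum distance at least a fixed constant, every translate and every shaping obey $\ln M\le\sN+O(1)$ under genie-aided decoding. One-shot decoding attains $\sN-O(1)$. So the search is worth a bounded number of bits, while lattice decoding with any scaling loses $\frac12\ln n$. Theorem~\ref{th:list} shows what removes the loss. For $P>4e$, a list of order $\sqrt n$ nearest lattice points is necessary and sufficient, and an energy test selects the codeword from the list. Theorem~\ref{th:const} gives, for random lattices and every $P>0$, the exact asymptotic gain of the search and the exact error of the effective sphere estimate. The achievability statements hold for every $P>0$. We do not prove the converses for $P\le4e$, that is, for capacities below about 1.79 bits per dimension.

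The loss has a simple cause. The output of a lattice decoder has its energy spread over about $\sqrt n$ shells of unit width, and only the outermost few shells inside the power constraint contain useful codewords. Proving this for every lattice is harder, because the number of lattice points in a shell is not controlled by its volume. The genie adds a second difficulty, because its decodable regions overlap.

Vectors are lower-case bold, matrices are upper-case bold, and logarithms are natural. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letters $K$ and $c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $P$, $\epsilon$ and the distance bound $d$. Throughout, $n$ is sufficiently large in terms of these parameters.

\section{Preliminaries}

\subsection{Lattices and lattice codes}

Let $\Lambda\subset\R^n$ be a full-rank lattice with minimum distance $d_{\min}$ and closed Voronoi region $\cV$. Let $L$ be a translate of $\Lambda$, and let $Q_L(\w)$ be the point of $L$ nearest to $\w$. A \emph{lattice code} is any set $\cC\subset L$ of $M$ points with $\|\x\|^2\le nP$ for all $\x\in\cC$. The \emph{unit shells} are
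\[
\cS_A=\{\x\in\R^n: A-1<\|\x\|^2\le A\},\qquad 0\le A\le nP .
\]

\subsection{Encoding/decoding scheme}

A uniformly chosen codeword $\x$ is sent and $\y=\x+\z$ is received, where $\z\sim\mathcal N(0,\mathbf I_n)$. The WER is averaged over codewords. Write $\alpha_0=\alpha_{MMSE}=P/(1+P)$. The \emph{one-shot decoder} outputs $Q_L(\alpha_0\y)$. The \emph{genie-aided decoder} succeeds when $\y$ lies in the decodable region \cite{XK1,XK2}
\begin{equation}\label{eq:D}
\cD(\x)=\{\y:\alpha\y\in\x+\cV\text{ for some }\alpha\in\R\setminus\{0\}\}.
\end{equation}
As in \eqref{eq:D}, success always means recovering the lattice point itself, with no reduction modulo a shaping lattice. Any rule for choosing $\alpha\neq0$, even one depending on $\y$, has at least the WER of the genie-aided decoder.

\subsection{Universal error bound}

Let $g_t$ be the density of $\mathcal N(0,t\mathbf I_n)$ and let $q=g_{1+P}$. We use the same letter for a density and its measure. Put $\delta_\x=nP-\|\x\|^2$ and
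\[
\imath(\x;\y)=\ln\frac{g_1(\y-\x)}{q(\y)},\qquad
\tilde\imath(\x;\y)=\imath(\x;\y)+\frac{\delta_\x}{4(1+P)} .
\]
For fixed $\x$,
\[
\imath(\x;\x+\z)=n\sC+\frac{\|\x\|^2+2\x\cdot\z-P\|\z\|^2}{2(1+P)}
\]
has mean $n\sC-\delta_\x/(2(1+P))$ and variance $n\sV-\delta_\x/(1+P)^2$. After a rotation it is a sum of i.i.d.\ terms, and the Berry--Esseen theorem applies uniformly for $\|\x\|^2\le nP$. In particular,
\begin{equation}\label{eq:BE}
\Pr[\imath(\x;\x+\z)\in\mathcal I]\le K/\sqrt n\quad\text{for every interval $\mathcal I$ of length $1$.}
\end{equation}
The next lemma is a form of the information-spectrum converse; see \cite{PPV}.

\begin{lemma}\label{lem:meta}
Attach a measurable set $\mathcal E(\x)$ to each codeword.

(a) If $\tilde\imath(\x;\cdot)\le\gamma$ on $\mathcal E(\x)$, and $\sum_{\x\in\cC\cap\cS_A}q(\mathcal E(\x))\le\beta$ for all $A$, then $\Pr[\y\in\mathcal E(\x)]\le K\beta e^\gamma/M$.

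(b) If $\Pr[\y\in\mathcal E(\x)]\ge1-\epsilon$ and $\Pr[\y\in\mathcal E(\x),\ \tilde\imath\le\gamma]=O(1/\sqrt n)$, then $\gamma\le\sN+O(1)$.
\end{lemma}

\begin{proof}
For (a), use $g_1(\y-\x)\le e^{\gamma-\delta_\x/(4(1+P))}q(\y)$ on $\mathcal E(\x)$ and sum over the shells $A=nP,nP-1,\dots$. For (b), assume $\gamma\ge\sN$. The mean of $\tilde\imath$ is $n\sC-\delta_\x/(4(1+P))$, and its standard deviation is $\sqrt{n\sV}(1-O(\delta_\x/n))$. Since $\gamma-n\sC\ge-K\sqrt n$, the standardized threshold is at least $\chi=(\gamma-n\sC)/\sqrt{n\sV}$ for every codeword. Hence $1-\epsilon\le1-\Phi(\chi)+O(1/\sqrt n)$.
\end{proof}

\subsection{Discrete Gaussians}

A \emph{discrete Gaussian of parameter $t$} is a law on a translate of $\Lambda$ with weights proportional to $g_t(\x-\bc)$, for some $\bc\in\R^n$. It is \emph{centered} if the translate is $\Lambda$ and $\bc=0$. Let $f_t$ be the characteristic function of the centered law, and let $\theta(t)=\ln\sum_{\bv\in\Lambda}g_t(\bv)$. Poisson summation gives
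\begin{equation}\label{eq:poisson}
e^{\theta(t)}f_t(\bo)=\frac1{\det\Lambda}\sum_{\w\in2\pi\Lambda^*}e^{-t\|\w+\bo\|^2/2}.
\end{equation}
So $f_t>0$, and $\theta$ is decreasing and convex. We also use the standard bounds \cite{Ban}
\begin{equation}\label{eq:ban}
e^{\theta(t)-\dist(\ba,\Lambda)^2/2t}\le\sum_{\bv\in\Lambda}g_t(\bv+\ba)\le e^{\theta(t)}.
\end{equation}
The upper bound implies that the centered law is sub-Gaussian: $\E e^{\bo\cdot\x}\le e^{t\|\bo\|^2/2}$. The following lemma comes from the doubling argument of Regev and Stephens-Davidowitz \cite{RSD}.

\begin{lemma}\label{lem:rsd}
Every discrete Gaussian $\x$ of parameter $t$ satisfies $|\E e^{i\bo\cdot\x}|\le f_t(\bo)$. Moreover, $f_t(\bo)^{j^2}\le f_t(j\bo)$ for all integers $j\ge1$.
\end{lemma}

\begin{proof}
After a shift, $\x$ is supported on $\Lambda+\ba$ and $\bc=0$. For $\Omega\in\Lambda/2\Lambda$ put $F_\Omega(\bo)=\sum_{\bu\in\Omega+\ba}e^{-\|\bu\|^2/4t+i\bo\cdot\bu/2}$. The map $(\x,\x')\mapsto(\x+\x',\x-\x')$ is a bijection from $(\Lambda+\ba)\times\Lambda$ to $\bigcup_\Omega(\Omega+\ba)^2$. Thus, for a constant $Z>0$,
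\[
Z\,\E[e^{i\bo\cdot\x}]\,f_t(\bo')=\sum_\Omega F_\Omega(\bo+\bo')F_\Omega(\bo-\bo').
\]
Taking $\bo=0$ shows $\sum_\Omega|F_\Omega(\bo')|^2=Zf_t(\bo')$. By Cauchy--Schwarz,
\[
|\E e^{i\bo\cdot\x}|^2f_t(\bo')^2\le f_t(\bo+\bo')f_t(\bo-\bo').
\]
The first claim is the case $\bo'=0$. For centered $\x$, the inequality says that the second differences of $j\mapsto-\ln f_t(j\bo)$ are at most $-2\ln f_t(\bo)$. This gives the second claim.
\end{proof}

\section{Upper bound on code size}\label{sec:conv}

This section gives the converse for the genie-aided decoder.

\begin{theorem}\label{th:main}
Fix $0<\epsilon<1$ and $d>0$.

(a) If $P>4e$, every lattice code with $d_{\min}\ge d$ and genie-aided WER at most $\epsilon$ satisfies $\ln M\le\sN+O(1)$.

(b) For every $P>0$, there are lattice codes with $d_{\min}\ge d$, one-shot WER at most $\epsilon$, and $\ln M\ge\sN-O(1)$.
\end{theorem}

Some condition on $d_{\min}$ is necessary. Take $\Lambda=\eta\mathbb Z\times R\mathbb Z^{n-1}$ and codewords $(x_1,0,\dots,0)$ with $x_1\neq0$. The genie can choose $\alpha=x_1/y_1$, so $M\to\infty$ and the WER tends to zero as $\eta\to0$ and $R\to\infty$.

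Part (b) is proved in Section~\ref{sec:list}. For part (a), we may assume $d\le1$ and $\ln M\ge\sN$. We first confine the useful scaling factors to a neighborhood of $\alpha_0$. We then distinguish three ways in which the line through $\y$ can meet $\x+\cV$: in a long chord, through a facet across which the energy jumps, or by grazing. The first two are rare under $q$ when summed over a unit shell. The third is rare under the channel law.

\subsection{Range of the scaling factor}

Let $\cT=\{\y:\|\y\|^2\le2n(1+P)\}$. For every codeword, $\x+\z\notin\cT$ has probability at most $e^{-cn}$. Write $\cB^+$ for the set of points within distance $1$ of $\cB$.

\begin{lemma}\label{lem:overlap}
Let $p$ be $q$, or the density of $\x+\z$ for any distribution of $\x$ on $\cC$. For every measurable $\cB\subset\cT$,
\[
\sum_{\x\in\cC}p(\cD(\x)\cap\cB)\le Kn^2\,p(\cB^+).
\]
\end{lemma}

\begin{proof}
Let $\mathcal R^\pm(\x)$ be the set of $\y$ such that $\pm\y\cdot(\x-\x')\ge d^2/2n$ for all other $\x'\in L$ with $\|\x'\|\le\|\x\|$. For such $\x'$ we have $\x\cdot(\x-\x')\ge\|\x-\x'\|^2/2\ge d^2/2$. If $\alpha\y\in\x+\cV$, we also have $\alpha\y\cdot(\x-\x')\ge0$. Hence $\y\pm\x/n\in\mathcal R^\pm(\x)$, where the sign is that of $\alpha$.

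Since $\|\nabla\ln p(\y)\|\le\|\y\|+\sqrt{nP}$, this shift changes $p$ by a bounded factor on $\cT$. So $p(\cD(\x)\cap\cB)\le K\sum_\pm p(\mathcal R^\pm(\x)\cap\cB^+)$. Fix $\y\in\cT^+$ and a sign. The codewords with $\y\in\mathcal R^\pm(\x)$ have values $\y\cdot\x=O(n)$ that are pairwise $d^2/2n$ apart. There are at most $Kn^2$ of them.
\end{proof}

When $\y\sim q$, the vector $\alpha\y$ is Gaussian with variance $s_\alpha=\alpha^2(1+P)$ per dimension. Put $s_0=s_{\alpha_0}=P\alpha_0$ and $m(s)=\E\dist(\sqrt s\,\z,L)$. The next lemma uses the fact that the output of a good code is nearly Gaussian. We prove that fact by the method of \cite{PV}.

\begin{lemma}\label{lem:rigid}
We have $m(s_0)\le\sqrt{n\alpha_0}+O(n^{1/4})$. Also, $m(s_\alpha)=m(s_0)+O(n^{1/4})$ for $|\alpha-\alpha_0|\le1/(1+P)$.
\end{lemma}

\begin{proof}
Let the distribution of $\x$ on $\cC$ maximize $I(\x;\x+\z)$. Call the maximum $I^*$ and the output density $p$. By the Kuhn--Tucker conditions, the function $\y\mapsto\ln(g_1(\y-\x')/p(\y))$ has mean at most $I^*$ when $\y=\x'+\z$, for every $\x'\in\cC$. It is $2\sqrt{nP}$-Lipschitz. By Gaussian concentration it exceeds $I^*+K\sqrt n$ with probability at most $(1-\epsilon)/2$. Changing measure to $p$ and using Lemma~\ref{lem:overlap},
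\[
\tfrac12(1-\epsilon)-e^{-cn}\le Kn^2e^{I^*+K\sqrt n}/M .
\]
Thus $I^*\ge n\sC-O(\sqrt n)$, and $D(p\|q)\le n\sC-I^*=O(\sqrt n)$. Talagrand's inequality $W_2(p,q)^2\le2(1+P)D(p\|q)$ \cite{Tal} couples $\x+\z$ with a vector of law $q$ at mean distance $O(n^{1/4})$.

The first claim follows because $\dist(\alpha_0(\x+\z),L)\le\|(\alpha_0-1)\x+\alpha_0\z\|$, and the right side has second moment at most $n\alpha_0$.

For the second, let $\frac{P-1}{P+1}\le\beta\le1$ and $\sigma^2=1-(1-\beta)^2P$. Then $\sigma\ge\beta\ge1-\beta$. Since $\x\in L$,
\[
\dist(\beta\x+\sigma\z,L)=\dist((\beta-1)\x+\sigma\z,\Lambda).
\]
In law, each of the two vectors is a multiple of $\x+\z$ plus independent Gaussian noise. So they can be coupled, at mean distance $O(n^{1/4})$, with Gaussians of variances $1+(2\beta-1)P$ and $1$, respectively. Therefore
\[
m\bigl(1+(2\beta-1)P\bigr)=\E\dist(\z,\Lambda)+O(n^{1/4}).
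\]
The argument of $m$ ranges over $[(P-1)^2/(P+1),\,P+1]$, which is the stated range of $s_\alpha$.
\end{proof}

Since $P>4e$, we can fix $b_1$ with $4e\alpha_0<b_1<s_0$. Then fix $0<\kappa\le1/(1+P)$ and $\tau>0$ such that
\[
b_\alpha:=(1/s_\alpha+1/\tau)^{-1}\ge b_1\quad\text{for all }\alpha\in\cA:=[\alpha_0-\kappa,\alpha_0+\kappa].
\]
Note that $\cA\subset[\frac12,1]$ and $b_\alpha\le2s_0$. Call $(\x,\y)$ \emph{regular} if $\{\alpha\in\R:\alpha\y\in\x+\cV\}$ is a nonempty interval $[\alpha_1,\alpha_2]$ in the interior of $\cA$.

\begin{lemma}\label{lem:local}
$\Pr[\y\in\cD(\x),\ \tilde\imath\le\ln M,\ (\x,\y)\text{ not regular}]\le e^{-cn}$.
\end{lemma}

\begin{proof}
Put $\kappa_1=\kappa^2/10$. Let $\cB$ be the set of $\y\in\cT$ with $|\dist(\alpha\y,L)^2-m(s_0)^2|>\kappa_1n$ for some $\alpha\in\{\alpha_0,\alpha_0\pm\kappa\}$. Lemma~\ref{lem:rigid} and Gaussian concentration give $q(\cB^+)\le e^{-cn}$.

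On $\{\tilde\imath\le\ln M\}$ we have $g_1(\y-\x)/M\le e^{-\delta_\x/(4(1+P))}q(\y)$. By Lemma~\ref{lem:overlap}, the cases $\y\in\cB$ and $\delta_\x>\kappa_1n/2$ therefore contribute at most $e^{-cn}$. Discarding a further probability $e^{-cn}$, we may assume that $\|\x\|^2$, $\x\cdot\y$ and $\|\y\|^2$ are within $\kappa_1n$ of $nP$, $nP$ and $n(1+P)$. For $\alpha\in\cA$, the value $\|\alpha\y-\x\|^2$ is then within $4\kappa_1n$ of $n\alpha_0+n(1+P)(\alpha-\alpha_0)^2$. The function
\[
F(\alpha)=\|\alpha\y-\x\|^2-\dist(\alpha\y,L)^2
\]
is nonnegative, and it is convex because it is a maximum of affine functions. It vanishes exactly when $\alpha\y\in\x+\cV$. Our estimates give $F(\alpha_0\pm\kappa)-F(\alpha_0)\ge nP\kappa^2>0$. So all its zeros lie in the interior of $\cA$.
\end{proof}

\subsection{Mass of a unit shell}

For $\alpha\in\cA$ write $b=b_\alpha$. Let $b\bH$ be the covariance matrix of the centered discrete Gaussian of parameter $b$. Sub-Gaussianity gives $0\preceq\bH\preceq\mathbf I_n$. The important feature of the next lemma is that it holds for every center.

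\begin{lemma}\label{lem:shell}
We have $\tr\bH^2\ge n/3$. Every discrete Gaussian $\x$ of parameter $b$ satisfies, for all $A$, all unit vectors $\bn$ and all $r\in\R$,
\begin{align}
\Pr[\x\in\cS_A]&\le K/\sqrt n,\label{eq:ac}\\
\E\min\{(\x\cdot\bn-r)^2,1\}&\ge c\|\bH\bn\|^2.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:ban} and Jensen's inequality,
\[
e^{\theta(t+s_0)}\ge\sum_{\x\in L}g_{t+s_0}(\x)=\E\sum_{\x\in L}g_t(\x-\sqrt{s_0}\,\z)
\ge\exp\Bigl(\theta(t)-\frac{\E\dist(\sqrt{s_0}\,\z,L)^2}{2t}\Bigr).
\]
The variance of $\dist(\sqrt{s_0}\,\z,L)$ is at most $s_0$. Lemma~\ref{lem:rigid} now yields
\begin{equation}\label{eq:theta}
\theta(t)-\theta(t')\le\frac{n\alpha_0+o(n)}{2t}\qquad(0<t\le t'\le t+s_0).
\end{equation}
By convexity, $\tr\bH=n+2b\theta'(b)\ge n-4(\theta(b/2)-\theta(b))\ge(1-1/e)n$. Hence $\tr\bH^2\ge(\tr\bH)^2/n\ge n/3$.

\emph{Proof of \eqref{eq:ac}.} We use Weyl differencing. Put $t=b/2$. Let $\bu_0$ be the centered discrete Gaussian of parameter $t$, and let $\Psi(\xi)=\E f_t(\xi\bu_0)$. Take an independent copy $\x'$ of $\x$, and set $\bu=(\x+\x')/2$ and $\bu'=(\x-\x')/2$. Given the class of $\x-\x'$ in $\Lambda/2\Lambda$, the vectors $\bu$ and $\bu'$ are independent discrete Gaussians of parameter $t$. Take $\bu_0$ independent of them. Applying Lemma~\ref{lem:rsd} twice, conditionally on that class,
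\begin{equation}\label{eq:weyl}
\bigl|\E e^{i\xi\|\x\|^2}\bigr|^2=\E e^{4i\xi\bu\cdot\bu'}\le\E f_t(4\xi\bu)=\E e^{4i\xi\bu\cdot\bu_0}\le\Psi(4\xi).
\end{equation}
By \eqref{eq:poisson},
\[
e^{2\theta(t)}\Psi(\xi)=\frac1{\det\Lambda}\sum_{\w\in2\pi\Lambda^*}\sum_{\bv\in\Lambda}g_t(\bv)e^{-t\|\w+\xi\bv\|^2/2}.
\]
Put $t_1=t/(1+t^2\xi^2)$. Completing the square,
\[
\|\bv\|^2/t+t\|\w+\xi\bv\|^2=\|\bv+tt_1\xi\w\|^2/t_1+t_1\|\w\|^2.
\]
Bound the sum over $\bv$ by \eqref{eq:ban} and evaluate the sum over $\w$ by \eqref{eq:poisson}. The double sum is at most $(t_1/t)^{n/2}e^{2\theta(t_1)}$ times $\det\Lambda$. With \eqref{eq:theta},
\[
\ln\Psi(\xi)\le n\Bigl(\frac{\alpha_0}{t_1}-\frac12\ln\frac t{t_1}\Bigr)+o(n).
\]
At $t/t_1=e$ the bracket is at most $2e\alpha_0/b_1-\frac12<0$. Hence $\Psi\le e^{-cn}$ on an interval $[\xi_1,\xi_1+\xi_2]$, where $\xi_1$ and $\xi_2$ lie between two positive constants.

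For $0<\xi\le\xi_2$, choose an integer $j\le K/\xi$ with $j\xi$ in this interval. Lemma~\ref{lem:rsd} and Jensen's inequality give $\Psi(\xi)\le\Psi(j\xi)^{1/j^2}\le e^{-cn\xi^2}$. Esseen's concentration inequality \cite{Ess} and \eqref{eq:weyl} now give
\[
\Pr[\x\in\cS_A]\le K\int_0^{\xi_2/4}\bigl|\E e^{i\xi\|\x\|^2}\bigr|\,d\xi\le K/\sqrt n.
\]

\emph{Proof of \eqref{eq:var}.} Let $\x_0$ be centered of parameter $b$, and let $X=\x_0\cdot\bn$. For $0\le\xi\le1$, Lemma~\ref{lem:rsd} gives
\[
2\E\min\{(\x\cdot\bn-r)^2,1\}\ge1-\E\cos(\xi(\x\cdot\bn-r))\ge1-\E\cos\xi X .
\]
The average of the right side over $\xi$ is at least $c\,\E\min\{X^2,1\}$. Finally, use $|X|\le\min\{|X|,1\}(1+|X|)$, Cauchy--Schwarz and sub-Gaussianity to get
\[
b\|\bH\bn\|^2=\E[X\,(\x_0\cdot\bH\bn)]\le K\|\bH\bn\|\bigl(\E\min\{X^2,1\}\bigr)^{1/2}.\qedhere
\]
\end{proof}

Uniformity in the center allows us to insert weights. Put $\zeta(\x)=\sqrt{\|\x\|^2+n\tau}$. Call $\varrho$ \emph{admissible} if
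\[
\varrho(\x)=\exp\bigl(\psi_1(\zeta(\x))+\psi_2(\x\cdot\bn')\bigr)
\]
for a unit vector $\bn'$ and $2$-Lipschitz functions $\psi_1,\psi_2$ on $\R$.

\begin{lemma}\label{lem:weight}
For admissible $\varrho$, $\alpha\in\cA$ and $\bu\in\R^n$, the law on $L$ with weights proportional to $\varrho(\x)g_{s_\alpha}(\x+\bu)$ satisfies \eqref{eq:ac} and \eqref{eq:var}.
\end{lemma}

\begin{proof}
Let $\bc=\x+\sqrt\tau\,\z$. Both $\|\bc\|-\zeta(\x)$ and $(\bc-\x)\cdot\bn'$ are sub-Gaussian with bounded mean, uniformly in $\x$ and $n$. So $\varrho(\x)$ is within constant factors of
\[
\int\exp\bigl(\psi_1(\|\bc\|)+\psi_2(\bc\cdot\bn')\bigr)g_\tau(\x-\bc)\,d\bc .
\]
As a function of $\x$, the product $g_\tau(\x-\bc)g_{s_\alpha}(\x+\bu)$ is a multiple of a Gaussian density of variance $b_\alpha$. The law is therefore within constant factors of a mixture of the laws in Lemma~\ref{lem:shell}.
\end{proof}

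\subsection{Voronoi regions along the search line}

Let $\mathcal F_\bv$ be the facet of $\cV$ that corresponds to the Voronoi-relevant vector $\bv$. The facet $\x+\mathcal F_\bv$ separates $\x$ from $\x'=\x+\bv$. Define
\[
\bn=\bv/\|\bv\|,\qquad h=(\x+\bv/2)\cdot\bn,\qquad J=\|\x'\|^2-\|\x\|^2=2h\|\bv\|.
\]
Thus $|h|$ is the distance from the origin to the hyperplane of the facet, and $J$ is the jump in energy across it.

\begin{lemma}\label{lem:cross}
Let $\y\sim q$. For every unit shell $\cS_A$:

(a) $\int_\cA\Pr[Q_L(\alpha\y)\in\cS_A]\,d\alpha\le K/n$.

(b) The segment $\{\alpha\y:\alpha\in\cA\}$ meets, in expectation, at most $K/\sqrt n$ facets $\x+\mathcal F_\bv$ with $\x\in L\cap\cS_A$ and $|J|>\sqrt n$.
\end{lemma}

\begin{proof}
Define
\[
k(\x)=e^{-|\zeta(\x)-\sqrt{A+n\tau}|},\qquad \bar J=\min\{|J|/\sqrt n,1\},\qquad \bar v=\min\{\|\bv\|/\sqrt n,1\}.
\]
We abbreviate $k=k(\x)$ and $k'=k(\x')$. Both $k$ and $k^2$ are admissible, and $k\ge c$ on $\cS_A$. Also,
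\begin{equation}\label{eq:k}
k^{1/2}(1+\|\x\|/\sqrt n)\le K,\qquad |k^2-k'^2|\le K\max\{k,k'\}^2\bar J,
\end{equation}
where the second bound uses $|\zeta(\x')-\zeta(\x)|\le|J|/(2\sqrt{n\tau})$. For a function $\psi$ of $(\x,\bv,\alpha)$, put
\[
\langle\psi\rangle=\int_\cA\frac{d\alpha}\alpha\sum_\bv\int_{\mathcal F_\bv}\sum_{\x\in L}\psi\;g_{s_\alpha}(\x+\bu)\,dS(\bu),
\]
where $dS$ is surface measure. This is invariant under exchanging $\x$ and $\x'$. On a facet, the map $(\alpha,\w)\mapsto\w/\alpha$ has Jacobian $|h|\alpha^{-n-1}$. So the expected sum of $\psi$ over the facets met by the segment is $\langle|h|\psi\rangle$.

\emph{Step 1: the energy is monotone.} Almost surely the segment passes through a sequence of Voronoi regions in which consecutive regions share a facet. Their centers have increasing norms. Indeed, if $\x$ and $\x'$ are nearest to $\alpha\y$ and $\alpha'\y$, with $0<\alpha<\alpha'$, then $\|\x'\|^2-\|\x\|^2\ge2\alpha\y\cdot(\x'-\x)\ge0$. By \eqref{eq:k}, each crossing satisfies
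\[
k\bar J\le Kk^{1/2}\min\{|\zeta(\x')-\zeta(\x)|,1\}\le K\Bigl|\int_{\zeta(\x)}^{\zeta(\x')}e^{-|r-\sqrt{A+n\tau}|/2}\,dr\Bigr|.
\]
The intervals of integration for different crossings do not overlap. Hence
\begin{equation}\label{eq:budget}
\langle k|h|\bar J\rangle\le K .
\end{equation}
Apply \eqref{eq:var}, with weight $k$, for each fixed $(\alpha,\bv,\bu)$. Since $\bar v\min\{h^2,1\}\le|h|\bar J$, we obtain
\begin{equation}\label{eq:budget2}
\langle k\bar v\|\bH\bn\|^2\rangle\le K .
\end{equation}

\emph{Step 2: the energy grows quickly.} Write $\w=\alpha\y$ and $\hat\x=Q_L(\w)$. For a symmetric matrix $\mathbf T$, which may depend on $\alpha$, the divergence theorem on each Voronoi region gives
\begin{equation}\label{eq:div}
\int_\cA\frac{\E[k(\hat\x)^2\,\w\cdot\mathbf T\hat\x]}{\alpha s_\alpha}\,d\alpha
=\tfrac12\bigl\langle(k'^2\x'-k^2\x)\cdot\mathbf T\bn\bigr\rangle .
\end{equation}
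Take $\mathbf T=\bH^2$. The function on the right is symmetric in $\x$ and $\x'$, so it suffices to bound it when $k\ge k'$. It equals
\[
k'^2\|\bv\|\,\|\bH\bn\|^2-(k^2-k'^2)\,\x\cdot\bH^2\bn .
\]
We have $k'\|\bv\|\le\min\{\|\bv\|,\,k\|\x\|+k'\|\x'\|\}\le K\sqrt n\,\bar v$. So the first term is at most $K\sqrt n\,k\bar v\|\bH\bn\|^2$.

The second term is at most $Kk^2\|\x\|\bar J\|\bH\bn\|$ in absolute value. If $\|\bH\bn\|\le|h|$, this is at most $K\sqrt n\,k|h|\bar J$. Otherwise $|h|<\|\bH\bn\|\le1$, and so $\|\bv\|\le2\|\x\|+2$. Then
\[
\bar J\le2\|\bH\bn\|\,\|\bv\|/\sqrt n\le K\|\bH\bn\|\,\bar v\,(1+\|\x\|/\sqrt n),
\]
and by \eqref{eq:k} the term is at most $K\sqrt n\,k\bar v\|\bH\bn\|^2$. By \eqref{eq:budget} and \eqref{eq:budget2}, the right side of \eqref{eq:div} is at most $K\sqrt n$.

On the left side,
\[
\w\cdot\bH^2\hat\x\ge\|\bH\w\|\bigl(\|\bH\w\|-\dist(\w,L)\bigr).
\]
Here $\E\|\bH\w\|^2\ge s_\alpha n/3>3.6\,n\alpha_0$. By Gaussian concentration and Lemma~\ref{lem:rigid}, we have $\|\bH\w\|\ge1.5\sqrt{n\alpha_0}$ and $\dist(\w,L)\le1.1\sqrt{n\alpha_0}$ except with probability $e^{-cn}$. The exceptional event contributes $o(1)$, because $\|\hat\x\|\le2\|\w\|+\sqrt{nP}$. Elsewhere $\w\cdot\bH^2\hat\x\ge cn$. Therefore
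\begin{equation}\label{eq:time}
\int_\cA\E\,k(\hat\x)^2\,d\alpha\le K/\sqrt n .
\end{equation}
Now $\Pr[\hat\x\in\cS_A]=\int_\cV\sum_{\x\in L\cap\cS_A}g_{s_\alpha}(\x+\bu)\,d\bu$. By \eqref{eq:ac} with weight $k^2$, this is at most $Kn^{-1/2}\,\E\,k(\hat\x)^2$. This proves (a).

\emph{Step 3: large jumps.} Take $\mathbf T=\mathbf I_n$ in \eqref{eq:div}. By \eqref{eq:time} and $\|\hat\x\|\le2\|\w\|+\sqrt{nP}$, the left side is at most $K\sqrt n$. The function on the right is
\[
\tfrac12(k^2+k'^2)\|\bv\|+(k'^2-k^2)h .
\]
With \eqref{eq:k} and \eqref{eq:budget}, we get $\langle k^2\|\bv\|\rangle\le K\sqrt n$. Hence $\langle k^2\bar v\rangle\le K$.

For fixed $\bv$, let $\pi(r)=r\min\{2r\|\bv\|/\sqrt n,1\}$. The weight $\varrho=k^2\pi(1+|h|)$ is admissible, and
\[
|h|\bar J\le\pi(1+|h|)\le8\bar v+4|h|\bar J .
\]
By \eqref{eq:ac} with this weight, the expectation in (b) is at most
\[
\langle\one_{\cS_A}|h|\bar J\rangle\le K\langle\one_{\cS_A}\varrho\rangle\le\frac K{\sqrt n}\bigl\langle k^2\bar v+k^2|h|\bar J\bigr\rangle\le\frac K{\sqrt n}.\qedhere
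\]
\end{proof}

\subsection{Lines that graze the Voronoi region}

For a regular pair $(\x,\y)$, the line enters $\x+\cV$ at $\alpha_1$ through a facet with vector $\bv_1$ and jump $J_1<0$. It leaves at $\alpha_2$ through a facet with vector $\bv_2$ and jump $J_2>0$. These facets are unique for almost every $\y$. Put $\Gamma=1/\alpha_1-1/\alpha_2$. Call the pair \emph{$\eta$-grazing} if
\[
|J_1|\le\sqrt n,\qquad |J_2|\le\sqrt n,\qquad \Gamma\le\eta/\sqrt n .
\]
The next proof adapts Nazarov's bound on the Gaussian perimeter of convex sets \cite{Naz}.

\begin{lemma}\label{lem:graze}
For every codeword $\x$, every $0<\eta\le d^2$ and every interval $\mathcal I$ of length $1$,
\[
\Pr[(\x,\x+\z)\text{ is $\eta$-grazing},\ \tilde\imath\in\mathcal I]\le K\eta/\sqrt n .
\]
\end{lemma}

\begin{proof}
We have $\alpha\y\in\x+\cV$ exactly when $2\alpha\y\cdot\bv\le\|\x+\bv\|^2-\|\x\|^2$ for all $\bv\in\Lambda$. So on regular pairs, $\Gamma$ agrees with the concave piecewise linear function
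\[
\Gamma(\y)=\min(-2\y\cdot\bp),\qquad \bp=\bv_1/|J_1|+\bv_2/|J_2|.
\]
The minimum is over relevant vectors with $J_1<0<J_2$, and it is attained by the entry and exit facets.

Consider an $\eta$-grazing pair. The inequality for $\bv_1+\bv_2$ at $\alpha_2$ is
\[
(\alpha_2/\alpha_1)J_1+J_2\le J_1+J_2+2\bv_1\cdot\bv_2 .
\]
Thus $2\bv_1\cdot\bv_2\ge-\alpha_2\Gamma|J_1|\ge-d^2\ge-\|\bv_1\|\|\bv_2\|$. It follows that
\[
\|\bp\|^2\ge\tfrac12\bigl(\|\bv_1\|^2/J_1^2+\|\bv_2\|^2/J_2^2\bigr)\ge d^2/n .
\]
Since $2\x\cdot\bv_i=J_i-\|\bv_i\|^2$ and the two jumps have opposite signs,
\[
2|\x\cdot\bp|=\frac{\|\bv_1\|^2}{|J_1|}+\frac{\|\bv_2\|^2}{|J_2|}\le2\sqrt n\,\|\bp\|^2,\qquad
2|\y\cdot\bp|=\Gamma\le\sqrt n\,\|\bp\|^2 .
\]
Along the segment $\y+t\bp$, $0\le t\le1/(\sqrt n\|\bp\|^2)$, both $\|\y\|^2$ and $\x\cdot\y$ therefore change by $O(1)$. The same is true of $\ln g_1(\y-\x)$ and $\tilde\imath$.

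Let $\mathcal E$ be the set of $\y$ in the event of the lemma. For fixed $\xi$, the segments starting in $\mathcal E\cap\{\Gamma=\xi\}$ are outer normals of the convex polyhedron $\{\Gamma\ge\xi\}$. So they are disjoint. Their lengths are $1/(\sqrt n\|\bp\|)$, and they lie in the set where $\tilde\imath$ is within $O(1)$ of $\mathcal I$. By \eqref{eq:BE},
\[
\int_{\mathcal E\cap\{\Gamma=\xi\}}\frac{g_1(\y-\x)}{\sqrt n\,\|\bp\|}\,dS(\y)\le\frac K{\sqrt n}.
\]
Since $\|\nabla\Gamma\|=2\|\bp\|$, the coarea formula over $0\le\xi\le\eta/\sqrt n$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(a)}

For $j=0,1,\dots$, put $\eta_j=d^2e^{-j/2}$. Consider the regular pairs with
\[
\ln M-j-1<\tilde\imath\le\ln M-j .
\]
By Lemma~\ref{lem:graze}, the $\eta_j$-grazing ones have probability at most $K\eta_j/\sqrt n$. Let $\mathcal E_j(\x)$ be the set of $\y$ in the remaining pairs. Each such pair either has a jump larger than $\sqrt n$ in absolute value, or satisfies
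\[
\alpha_2-\alpha_1=\alpha_1\alpha_2\Gamma\ge\eta_j/(4\sqrt n).
\]
The two parts of Lemma~\ref{lem:cross} give, for every $A$,
\[
\sum_{\x\in\cC\cap\cS_A}q(\mathcal E_j(\x))\le\frac K{\sqrt n}+\frac{4\sqrt n}{\eta_j}\cdot\frac Kn\le\frac{Ke^{j/2}}{\sqrt n}.
\]
By Lemma~\ref{lem:meta}(a) with $\gamma=\ln M-j$, these pairs have probability at most $Ke^{-j/2}/\sqrt n$. Summing over $j$ and adding Lemma~\ref{lem:local},
\[
\Pr[\y\in\cD(\x),\ \tilde\imath\le\ln M]\le K/\sqrt n .
\]
Lemma~\ref{lem:meta}(b) gives $\ln M\le\sN+O(1)$. \hfill$\square$

\section{Recovering the loss by list decoding}\label{sec:list}

An \emph{$\ell$-list decoder} either declares failure or outputs one of the $\ell$ points of $L$ nearest to $\alpha_0\y$. It may choose among them using $\y$ and the codebook, but it has no genie. Let $M^*_\ell$ be the largest size of a lattice code that has WER at most $\epsilon$ under some $\ell$-list decoder. No condition on $d_{\min}$ is imposed.

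\begin{theorem}\label{th:list}
Fix $0<\epsilon<1$ and $P>4e$. Uniformly in $\ell\ge1$,
\[
\ln M^*_\ell=\sN+\min\{\ln\ell,\tfrac12\ln n\}+O(1).
\]
The lower bound holds for every $P>0$. It is attained by codes $L\cap\cS_{nP}$ with $d_{\min}\ge d$, for any fixed $d$, and the decoder that outputs the nearest list element lying in $\cS_{nP}$.
\end{theorem}

\begin{proof}
\emph{Converse.} For $\ell\ge\sqrt n$, use \eqref{eq:opt}. Otherwise assume $\ln(M/\ell)\ge\sN$, and let $\cD_\ell(\x)$ be the set of $\y$ whose list contains $\x$. These sets overlap at most $\ell$ times, so the conclusion of Lemma~\ref{lem:overlap} holds for them. The proofs of Lemmas~\ref{lem:rigid}, \ref{lem:shell} and \ref{lem:weight} use nothing else about the decoder or $d_{\min}$, so they apply.

Up to a null set, $\cD_\ell(\x)=\{\y:\alpha_0\y\in\x+\cV_\ell\}$. Here $\cV_\ell$ does not depend on $\x$, and its translates by $L$ cover space exactly $\ell$ times. Lemma~\ref{lem:weight} with $\varrho=1$ gives
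\[
\sum_{\x\in L\cap\cS_A}q(\cD_\ell(\x))\le\frac K{\sqrt n}\int_{\cV_\ell}\sum_{\x\in L}g_{s_0}(\x+\bu)\,d\bu=\frac{K\ell}{\sqrt n}.
\]
Apply both parts of Lemma~\ref{lem:meta} with $\gamma=\ln(M/\ell)$.

\emph{Achievability.} Write $\cS=\cS_{nP}$ and $\ell'=\min\{\ell,\sqrt n\}$. Let $\bar M=\ell'e^{\sN-K_0}$, with $K_0$ chosen below. Take a Haar-random lattice $\Lambda$ of density $\lambda=\bar M/\vol\cS$, a uniformly random translate $L$, and $\cC=L\cap\cS$. Siegel's formula \cite{Sie} says that a set $\cB$ contains $\lambda\vol\cB$ nonzero points of $\Lambda$ on average. It follows that $|\cC|$ has mean and variance $\bar M$.

Let $P_e(\x)$ be the error probability of the codeword $\x$. Define the \emph{ensemble WER}
\begin{equation}\label{eq:ens}
\bar P_e=\frac1{\bar M}\,\E\sum_{\x\in\cC}P_e(\x).
\end{equation}
Averaging over the translate shows that $\bar P_e$ is the error probability when $\x$ is uniform on $\cS$, independent of $\Lambda$, and $L=\x+\Lambda$.

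Condition on $\x$ and $\y$. Put $\w=\alpha_0\y$ and $R=\|\w-\x\|$, and let $\cB$ be the ball of radius $R$ about $\w$. An error requires $\ell$ other points of $L$ in $\cB$, or one other point in $\cB\cap\cS$. A coordinate of a uniform unit vector has density at most $\sqrt n$, so
\[
\frac{\vol(\cB\cap\cS)}{\vol\cB}\le\frac{\sqrt n}{R\|\w\|}.
\]
Except with probability $e^{-cn}$, this is at most $K/\sqrt n$. The conditional error probability is then at most $K\lambda\vol\cB/\ell'$. Next,
\[
\vol\cB\le\frac K{\sqrt n}(2\pi\alpha_0)^{n/2}e^{R^2/2\alpha_0},\qquad
\vol\cS\ge\frac c{\sqrt n}(2\pi eP)^{n/2},\qquad
\imath=n\sC+\frac{\|\x\|^2}{2P}-\frac{R^2}{2\alpha_0}.
\]
Hence $\lambda\vol\cB\le K\bar Me^{-\imath}$. The Berry--Esseen theorem and \eqref{eq:BE} give
\[
\bar P_e\le\E\min\{1,Ke^{\sN-K_0-\imath}\}+e^{-cn}\le\epsilon-2/\sqrt n
\]
for a large enough constant $K_0$.

Redefine $P_e(\x)=1$ whenever $d_{\min}<d$. By Siegel's formula this adds at most $e^{-n}$ to $\bar P_e$. So $\E\sum_{\x\in\cC}(\epsilon-P_e(\x))\ge\bar M/\sqrt n$. By Chebyshev's inequality, the realizations with $|\cC|<\bar M/2$ contribute at most $2$ to this expectation. Some realization therefore has $|\cC|\ge\bar M/2$ and WER below $\epsilon$, and hence also $d_{\min}\ge d$.
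\end{proof}

The case $\ell=1$ proves Theorem~\ref{th:main}(b).

\section{Asymptotic analysis of the gain}

For random lattices, the bounded gain of the search can be computed. Let $\bar P_{e,MMSE}$ and $\bar P_{e,Dec}$ be the ensemble WER \eqref{eq:ens} of the one-shot and genie-aided decoders, now for a general $\bar M$. Let $P_{e,effc}$ be the effective sphere estimate of \cite{XK1}, averaged over $\x\in\cS$. It is the probability that the line $\R\y$ misses the ball of volume $1/\lambda$ centered at $\x$.

\begin{theorem}\label{th:const}
Fix $P>0$ and $\chi\in\R$, and let $(\ln\bar M-n\sC)/\sqrt{n\sV}\to\chi$ as $n\to\infty$. Then
\begin{align}
\bar P_{e,Dec}-P_{e,effc}&=\frac{\varphi(\chi)}{\sqrt{n\sV}}\Bigl(\gamma_E-\frac12+o(1)\Bigr),\label{eq:c1}\\
\bar P_{e,MMSE}-\bar P_{e,Dec}&=\frac{\varphi(\chi)}{\sqrt{n\sV}}\bigl(\Delta+o(1)\bigr),\label{eq:c2}
\end{align}
where $\gamma_E$ is Euler's constant and
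\[
\Delta=1-\frac P{(1+P)^2}+\frac{\chi^2-1}{(1+P)^2(P+2)} .
\]
All three error rates tend to $\Phi(\chi)$. Adding a fixed number $\beta$ to $\ln\bar M$ adds $(\beta+o(1))\varphi(\chi)/\sqrt{n\sV}$ to each of them.
\end{theorem}

So, for this ensemble, the search is worth $\Delta$ nats, and the effective sphere estimate is optimistic by $\gamma_E-\frac12$ nats.

The proof uses two facts about a Haar-random lattice of density $\lambda$. First, it avoids a set $\cB\not\ni0$ with probability at most $8\zeta_R(n-1)/(\zeta_R(n)\lambda\vol\cB)$ for $n\ge3$, where $\zeta_R$ is the Riemann zeta function \cite[Thm.~2.2]{AM}. Second, if $\cB\cap(-\cB)=\emptyset$ and $\lambda\vol\cB\le cn$, its restriction to $\cB$ is within total variation distance $Ke^{-cn}$ of a Poisson process of intensity $\lambda$, with universal constants \cite{Kla}. Poisson approximation of this kind goes back to Rogers and Schmidt \cite{Rog,Sch}.

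\begin{proof}
Let $\bu=\y/\|\y\|$, $\mathbf r=(\x\cdot\bu)\bu-\x$ and $r=\|\mathbf r\|$. Let $\mu=e^U$ be $\lambda$ times the volume of a ball of radius $r$. Then $P_{e,effc}=\Pr[U>0]$. Parametrize the line $\R\y$ as $\x+\mathbf r+tr\bu/\sqrt n$, $t\in\R$. The one-shot decoder uses
\[
t=T:=\sqrt n\,(\alpha_0\|\y\|-\x\cdot\bu)/r .
\]

\emph{Step 1: conditional success probabilities.} Give each $\bv\in\R^n$ the coordinates
\[
a=\sqrt n\,\bu\cdot\bv/r,\qquad b=n(\|\bv-\mathbf r\|^2-r^2)/(2r^2).
\]
Decoding at $t$ succeeds exactly when $\Lambda$ avoids the ball $\cB_t=\{b<ta\}$. This ball satisfies $\lambda\vol\cB_t=\mu(1+t^2/n)^{n/2}$. The excluded factor $\alpha=0$ affects only a null event. By rotation invariance, the conditional success probabilities of the genie-aided and one-shot decoders are functions $G_n(\mu)$ and $H_n(\mu,T)$.

Fix $\mu$ and $t_0$. The image of $\lambda$ times Lebesgue measure in the $(a,b)$-plane has a density converging pointwise to $\mu e^b\varphi(a)$. The masses of the half-planes $\{b<ta\}$ also converge, to $\mu e^{t^2/2}$. So the convergence holds in $L^1$ on
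\[
\cB=\cB_{-t_0}\cup\cB_{t_0}=\{b<t_0|a|\}.
\]
The set $\cB\cap(-\cB)$ lies in the ball of radius $2t_0r/\sqrt n$ about the origin. It contains a nonzero lattice point with probability $o(1)$. Hence the images of the lattice points in $\cB$ converge in total variation to a Poisson process of intensity $\mu e^b\varphi(a)$.

Success at some $t\ge t_0\ge0$ requires that $\Lambda$ avoid $\cB_{t_0}\cap\{a\ge0\}$, which is at least half of $\cB_{t_0}$. The same holds symmetrically for $t\le-t_0$. These events have probability at most $K\mu^{-1}(1+t_0^2/n)^{-n/2}$. Letting $n\to\infty$ and then $t_0\to\infty$ shows that $G_n(\mu)\to G(\mu)$, the probability that the Poisson process avoids some half-plane $\{b<ta\}$. Also $H_n(\mu,t)\to\exp(-\mu e^{t^2/2})$. The case $t_0=0$ and Siegel's formula give the uniform bounds
\begin{equation}\label{eq:dom}
H_n\le G_n\le K/\mu,\qquad 1-G_n\le\mu,\qquad 1-H_n(\mu,t)\le\mu e^{t^2/2}.
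\end{equation}

In the Poisson limit, the successful values of $t$ form an interval, which may be empty. A nonempty interval contains $0$, has a positive left endpoint, or has a negative right endpoint. A left endpoint $t$ comes from a point $(a,ta)$ with $a<0$. By symmetry and the Mecke formula,
\[
G(\mu)=e^{-\mu}+2\int_0^\infty e^{-\mu e^{t^2/2}}\,\mu e^{t^2/2}\int_{-\infty}^0|a|\varphi(a-t)\,da\,dt .
\]
The inner integral is $\E(X-t)_+$ for a standard normal $X$. Therefore
\begin{equation}\label{eq:half}
\int_0^\infty(G(\mu)-e^{-\mu})\frac{d\mu}\mu=2\int_0^\infty\E(X-t)_+\,dt=\frac12 .
\end{equation}
We also need the classical integrals
\begin{equation}\label{eq:euler}
\int_0^\infty(\one_{\mu\le1}-e^{-\mu})\frac{d\mu}\mu=\gamma_E,\qquad
\int_0^\infty\bigl(e^{-\mu}-e^{-\mu e^{t^2/2}}\bigr)\frac{d\mu}\mu=\frac{t^2}2 .
\end{equation}

\emph{Step 2: the law of $(U,T)$.} Fix $\x\in\cS$; all estimates are uniform in $\x$. Let $z_1$ be the component of $\z$ along $\x$, and write the norm of the orthogonal part as $\rho=\sqrt n+z_2/\sqrt2$. The density of $(z_1,z_2)$ converges locally uniformly to the standard normal density. It is bounded by $Ke^{-c(z_1^2+z_2^2)}$. So we may restrict to $|z_1|,|z_2|\le\ln n$, losing probability $o(1/n)$. We have
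\[
\|\y\|^2=(\|\x\|+z_1)^2+\rho^2,\qquad r=\frac{\|\x\|\rho}{\|\y\|},\qquad \x\cdot\bu=\frac{\|\x\|(\|\x\|+z_1)}{\|\y\|}.
\]
Also $U=\ln\bar M+n\ln(r/\sqrt{nP})$ plus a bounded constant. By Taylor expansion, on this square the map $(z_1,z_2)\mapsto(U/\sqrt{n\sV},T)$ is within $o(1)$ in the $C^1$ norm of the invertible affine map to $(\chi+X_1,X_2)$, where
\[
X_1=\frac{\sqrt P\,z_2-\sqrt2\,z_1}{\sqrt{P+2}},\qquad X_2=\frac{(P-1)z_1+\sqrt{2P}\,z_2}{1+P}.
\]
For standard normal $(z_1,z_2)$,
\[
\E X_1^2=1,\qquad \E X_2^2=\frac{1+P^2}{(1+P)^2},\qquad (\E X_1X_2)^2=\frac2{(1+P)^2(P+2)} .
\]
By a change of variables, $\sqrt{n\sV}$ times the density of $(U,T)$ at a fixed point $(u,t)$ converges to $\varphi(\chi)f(t)$, where $f$ is the density of $X_2$ given $X_1=-\chi$. This rescaled density is bounded by $Ke^{-ct^2}$.

\emph{Step 3: integration.} The left sides of \eqref{eq:c1} and \eqref{eq:c2} are $\E[\one_{U\le0}-G_n]$ and $\E[G_n-H_n]$. By \eqref{eq:dom}, both integrands are at most $K\min\{1,e^{t^2/2-|u|}\}$ in absolute value. The integral of this bound over $u$ is $O(1+t^2)$, so dominated convergence applies. By \eqref{eq:half} and \eqref{eq:euler}, the limiting constants are $\gamma_E-\frac12$ and
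\[
\frac12+\frac12\,\E[X_2^2\mid X_1=-\chi]=\frac12+\frac12\bigl(\E X_2^2+(\chi^2-1)(\E X_1X_2)^2\bigr)=\Delta .
\]
Finally, $P_{e,effc}=\Pr[U>0]\to\Phi(\chi)$, and adding $\beta$ to $\ln\bar M$ adds $\beta$ to $U$. This gives the last two claims for $P_{e,effc}$. They follow for the two decoders from \eqref{eq:c1} and \eqref{eq:c2}.
\end{proof}

\section{Numerical Evaluation}

The following numbers evaluate the asymptotic formulas; they are not simulations. Take $P=15$, for which the capacity is 2 bits per dimension, and $\Phi(\chi)=10^{-4}$. Then $\Delta\approx0.944$ nats, or $1.36$ bits per codeword. To first order this is an SNR gain of $8.75/n$ dB. The effective sphere estimate is off by only $0.11$ bits per codeword. This is consistent with the accuracy reported in \cite{XK1}, although Theorem~\ref{th:const} does not cover the E8 and BW16 lattices studied there. By comparison, the term $\frac12\ln n$ is $3.5$ bits at $n=128$ and $5$ bits at $n=1024$, up to the unspecified constant in Theorem~\ref{th:list}.

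\section{Conclusion}

For SNR above $4e$, a maximal power constraint and a fixed WER, lattice decoding loses the term $\frac12\ln n$ of optimal codes. If the minimum distance is bounded below, this remains true when a genie selects the scaling factor. A list of order $\sqrt n$ nearest lattice points, followed by an energy test, removes the loss, and no list of smaller order does. For random lattices the search over scaling factors is worth $\Delta$ nats, which tends to one at high SNR. It remains open whether the converses hold for $P\le4e$. Our proof needs $P>4e$ for the bound on the mass of a unit shell in Lemma~\ref{lem:shell}.

\end{document}
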